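# Stable Expected Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected eligibility traces replace the trace in temporal-difference (TD) learning with a learned function of the state, so that one update can credit many possible pasts. In large problems this function is approximate, and we ask when it can be trusted. We first show that linear ET(λ) can diverge on-policy, and we locate the exact boundary: it converges on every problem if $\arcsin\gamma+2\arcsin(\gamma\lambda)<\pi$, and diverges on some problem if the inequality is reversed. We then introduce *centred* expected traces, which change one term in the learning target. With linear values, they retain the approximation guarantee of TD for arbitrary trace features, even features that depend on the history, never converge, or are chosen by an adversary. When the features can represent the centred trace accurately, the same algorithm with $\lambda=1$ descends the true value error, also for smooth non-linear values. Both guarantees hold online and for single transitions sampled out of order.

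---

An agent that observes a surprising outcome must decide which of its predictions to revise. Eligibility traces (Sutton 1988) settle this with a fixed rule: revise what was seen recently. The rule is crude, but with on-policy data and linear values it is reliable. TD(λ) converges, and its error is within a known factor of the best that the features allow (Tsitsiklis and Van Roy 1997).

It is tempting to *learn* where credit should go. Van Hasselt et al. (2021) proposed to predict the trace from the current state and to use the prediction in the value update. They proved that exact expected traces preserve the mean update and do not increase its variance. For linearly approximated traces they identified the fixed point, and inferred that their algorithm converges under conditions similar to those for TD.

Approximate traces are the case that matters, because the expected trace is a vector for every state and is at least as unwieldy as the value function. Guarantees for related methods concern tabular problems (Pitis 2018) or assume that the learned trace is already sufficiently accurate (Jiang et al. 2021). They do not tell us what happens when the trace is learned badly.

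We show that the inferred convergence fails for ordinary parameter values, and we determine the region in which it holds. We then give a trace-learning rule that needs no assumption of accuracy. Poor trace features leave the guarantee of TD intact, and good ones remove the bias of bootstrapping.

## Background

A fixed policy induces a finite irreducible Markov chain with transition matrix $P$, stationary distribution $\mu$ and bounded rewards. Let $v$ be its value function for a discount $\gamma\in(0,1)$. We approximate $v$ by $v_w$, with $w\in\mathbb R^d$, and measure the *value error*

$$\mathcal E(w)=\sum_s\mu(s)\big(v_w(s)-v(s)\big)^2 .$$

Write $x_w(s)=\nabla_w v_w(s)$, $x_t=x_{w_t}(S_t)$ and $\delta_t=R_{t+1}+\gamma v_{w_t}(S_{t+1})-v_{w_t}(S_t)$.

We call the values *linear* if $v_w(s)=w^\top x(s)$ and $C=\mathbb E_\mu[xx^\top]$ has smallest eigenvalue $\sigma>0$. Then $\mathcal E$ has a unique minimiser $w_*$, with error $\mathcal E_*$. The contraction argument of Tsitsiklis and Van Roy (1997) bounds the error of the TD(λ) fixed point by

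$$\frac{\mathcal E_*}{1-\kappa_\lambda^2},\qquad \kappa_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}. \tag{1}$$

Given trace features $\psi_t=\psi(S_t)$ and $\lambda,\eta\in[0,1]$, the linear ET(λ, η) algorithm of van Hasselt et al. is

$$
\begin{aligned}
e_t&=\gamma\lambda e_{t-1}+x_t, &
\Theta_{t+1}&=\Theta_t+\beta_t(e_t-\Theta_t\psi_t)\psi_t^\top,\\
y_t&=(1-\eta)\Theta_t\psi_t+\eta(\gamma\lambda y_{t-1}+x_t), &
w_{t+1}&=w_t+\alpha_t\delta_t y_t .
\end{aligned}\tag{2}
$$

They analyse the choice $\psi=x$, and ET(λ) denotes the case $\eta=0$. Two combinations of the parameters will recur:

$$g=\frac{\gamma(1-\lambda\eta)}{1-\gamma^2\lambda\eta},\qquad
b=\frac{\gamma\lambda(1-\eta)}{1-\gamma^2\lambda^2\eta}.$$

They satisfy $0\le b\le g\le\kappa_{\lambda\eta}<1$. For $\eta=0$ they are $g=\gamma$ and $b=\gamma\lambda$.

## Centred expected traces

We keep the idea of predicting the trace, and change the quantity that is predicted.

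### CET(λ, η)

Let $\psi_t$ be any vector with $\|\psi_t\|\le1$ that is available at time $t$. It could be the normalised last hidden layer of a network whose other layers are trained in any way. Starting from $y_{-1}=0$ and $\Theta_0=0$, the algorithm CET(λ, η) computes

$$
\begin{aligned}
\xi_t&=y_{t-1}-\gamma x_t,\qquad h_t=\Theta_t\psi_t,\\
y_t&=x_t+\gamma\lambda\big(\eta\,\xi_t+(1-\eta)h_t\big),\\
\Theta_{t+1}&=\operatorname{clip}\big(\Theta_t+\beta(\xi_t-h_t)\psi_t^\top\big),\\
w_{t+1}&=w_t+\alpha\delta_t y_t .
\end{aligned}\tag{3}
$$

Here $\operatorname{clip}$ scales a matrix down, if necessary, to Frobenius norm $B$, where $B>0$ is arbitrary. The value weights are not constrained.

### Interpretation and replay

The target $\xi_t$ is built from the trace $y_{t-1}$ that the algorithm actually used, and it is *centred* by subtracting $\gamma x_t$. Bootstrapping on $y_{t-1}$ was suggested as an option by van Hasselt et al. The centring is what allows arbitrary trace features.

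The familiar cases are unchanged up to scale. With $\eta=1$ we get $y_t=(1-\gamma^2\lambda)e_t$, which is TD(λ). If $\eta=0$ and $h_t$ is the exact stationary expectation of $\xi_t$ given $S_t$, then $y_t$ is $1-\gamma^2\lambda$ times the exact expected trace, so its variance reduction is retained.

For $\eta=0$ there is a version that needs no trajectory, which we call *replay*. At step $t$ the agent fixes a feature map $\psi_t(\cdot)$ with norm at most one, which defines

$$y_t(s)=x_{w_t}(s)+\gamma\lambda\,\Theta_t\psi_t(s).$$

It then draws an independent transition from a state $S_t^-\sim\mu$ to a successor $S_t$. It updates $\Theta$ as in (3), with $\psi_t=\psi_t(S_t)$ and $\xi_t=y_t(S_t^-)-\gamma x_{w_t}(S_t)$. It updates $w$ by $\alpha\,y_t(S_t^-)$ times the TD error of this transition.

## Theoretical analysis

We begin with the original algorithm.

**Proposition 1.** *Consider (2) with linear values and linearly independent trace features whose span contains the components of $x$. Let $\alpha_t$ and $\beta_t$ be non-increasing, with infinite sums and finite sums of squares.*

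*(a) If $\arcsin g+2\arcsin b<\pi$, then $w_t$ converges almost surely, for every chain and all such features. For $\psi=x$ the limit is the fixed point of TD(λη).*

*(b) If $\arcsin g+2\arcsin b>\pi$, there is a deterministic cycle with two features and $\psi=x$ on which $\|w_t\|\to\infty$ almost surely. This holds for any rewards, all sufficiently small $\alpha_0$, and Lebesgue-almost every $w_0$.*

*Proof.* In Appendix. ∎

**Interpretation.** ET(1) is guaranteed to converge for $\gamma<\sqrt3/2$ and can diverge for every larger discount. ET(λ) is safe for all discounts exactly when $\lambda\le1/\sqrt2$. At $\gamma=0.99$ the boundary is near $\lambda=0.76$.

The fixed point computed by van Hasselt et al. is correct, but it can be repelling. The trace regression in (b) converges to its global optimum, and no separation of time scales prevents the divergence.

We now turn to centred traces. Their analysis rests on an inequality that holds at every step, whatever the prediction $h_t$ is.

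**Lemma 1.** *Let $l=\lambda\eta$ and $c=(1-\gamma^2l)^2/(1-\gamma^2l^2)$. There are constants $p,k\ge0$, depending only on $\gamma,\lambda,\eta$, with the following property. For real numbers $X,H,N$, put*

$$Y^-=\gamma X+H+N,\qquad Y=X+\gamma(\lambda H+lN),\qquad G=Y-\gamma Y^- .$$

*Then*

$$(G-cX)^2\le c^2g^2X^2-\gamma^2p\big(Y^2-(Y^-)^2\big)-2\gamma^2k\,HN . \tag{4}$$

*Proof.* Take $p=(1-l)^2/(1-\gamma^2l^2)$, so that $c=1-\gamma^2+\gamma^2p$ and $\gamma^2p=cg^2$. Define

$$M=(1-\lambda)H+(1-l)N,\qquad F=(H+N)^2-\gamma^2(\lambda H+lN)^2 .$$

Expanding the definitions gives

$$G-cX=-\gamma(M+\gamma pX),\qquad Y^2-(Y^-)^2=(1-\gamma^2)X^2-2\gamma XM-F .$$

It also gives $pF-M^2=k_0H^2+2kHN$, where

$$k_0=p(1-\gamma^2\lambda^2)-(1-\lambda)^2,\qquad
k=\frac{(1-l)(\lambda-l)(1-\gamma^2l)}{1-\gamma^2l^2}\ge0 .$$

The function $\tau\mapsto(1-\tau)^2/(1-\gamma^2\tau^2)$ decreases on $[0,1]$ and $l\le\lambda$, so $k_0\ge0$. Therefore

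$$
\begin{aligned}
(M+\gamma pX)^2&\le p(F+2\gamma XM)+\gamma^2p^2X^2-2kHN\\
&=pcX^2-p\big(Y^2-(Y^-)^2\big)-2kHN .
\end{aligned}
$$

Multiplying by $\gamma^2$ proves (4). ∎

We will let $X,H,N,Y^-,Y$ be the inner products of $w_t-w_*$ with $x_t$, $h_t$, $\xi_t-h_t$, $y_{t-1}$ and $y_t$. The second term on the right of (4) then telescopes. In the third, $HN$ is a prediction multiplied by its residual, and online least squares cannot make this product substantially negative on average, whatever its features. This is the energy argument used for the LMS filter (cf. Hassibi, Sayed, and Kailath 1996). On average, only the first term remains.

For a run of $T$ steps define

$$\rho=\beta+\frac{\alpha}{\beta}+\frac1{\alpha T},\qquad
\bar{\mathcal E}_T=\frac1T\sum_{t<T}\mathbb E\,\mathcal E(w_t).$$

For example, $\alpha=T^{-2/3}$ and $\beta=T^{-1/3}$ give $\rho=3T^{-1/3}$.

**Proposition 2.** *Let the values be linear. Run CET(λ, η) online, or CET(λ, 0) with replay. There are constants $K,\rho_0>0$, which depend neither on the trace features nor on their number, such that for $\rho\le\rho_0$,*

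$$\bar{\mathcal E}_T\le\frac{\mathcal E_*}{1-g^2}+K\rho .$$

*Proof.* In Appendix. ∎

**Interpretation.** Since $g\le\kappa_{\lambda\eta}$, the factor is at least as good as the classical factor (1) for TD(λη). By convexity the bound also holds for the averaged weights. If the true values are representable, the algorithm learns them with any trace features.

The trace features may be useless, may change completely at every step, and may be chosen by an adversary who sees the whole history. In particular, they may contain the output of any other method of credit assignment.

Next we show that good trace features improve the solution. Consider $\lambda=1$ and $\eta=0$, and let

$$z_w(s)=\mathbb E\Big[\sum_{j\ge0}\gamma^jx_w(S_{-j})\ \Big|\ S_0=s\Big]$$

be the expected trace of the stationary chain. We call features $\psi_t=\psi_t(S_t)$ *ε-accurate* if there are matrices $\Theta_t^*$ with $\|\Theta_t^*\|_F\le B$ such that, for all $t$,

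$$\sum_s\mu(s)\left\|\frac{x_{w_t}(s)+\gamma\Theta_t^*\psi_t(s)}{1-\gamma^2}-z_{w_t}(s)\right\|^2\le\varepsilon^2 . \tag{5}$$

We require that $\psi_t(\cdot)$ and $\Theta_t^*$ are determined by the start of step $t$, and that each $\psi_t(s)$ and $\Theta_t^*$ change by at most $L\alpha$ per step, for a constant $L$. The algorithm need not know $\Theta^*_t$, $\varepsilon$ or $L$.

**Proposition 3.** *Let $v_w$ be linear, or let $v_w$ and its first two derivatives in $w$ be bounded. Run CET(1, 0), online or with replay, with ε-accurate trace features for some $\varepsilon>0$. There are constants $K,\rho_0>0$, which may now depend on $\varepsilon$ and $L$, such that for $\rho\le\rho_0$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal E(w_t)\|^2\le16\,\varepsilon^2\,\bar{\mathcal E}_T+K\rho .$$

*For linear values, moreover,*

$$\bar{\mathcal E}_T\le\frac{\mathcal E_*}{1-\min\{\gamma^2,\ 4\varepsilon^2/\sigma\}}+K\rho . \tag{6}$$

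*Proof.* In Appendix. ∎

**Interpretation.** As the trace features improve, the factor in (6) moves from that of TD(0) to one, which is the factor of Monte Carlo. The algorithm still uses only one-step TD errors, and it does not have to detect which regime it is in. Although the trace is itself learned by bootstrapping, its approximation error $\varepsilon$ is not amplified by the horizon.

For non-linear values, TD(0) need not converge (Tsitsiklis and Van Roy 1997). With accurate centred traces we approach stationary points of the value error itself, up to an error proportional to $\varepsilon$. One-hot features of the state satisfy (5) for every $\varepsilon>0$ once $B$ and $L$ are large enough.

## Worked examples

### A ring with a hidden wind

Divergence does not require unusual features. Consider a ring of 20 cells. A wind moves the agent by $+1$ or by $-4$ cells per step, and switches between these speeds with a small probability. The agent observes its cell $O_t$ but not the wind. It runs ET(λ) with lookup tables for both values and traces, and with $\beta_t\le1$.

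The cell is uniformly distributed, and the matrix of the mean update (called $\bar A$ in the Appendix) is circulant. With $\zeta=e^{2\pi i/20}$ and $c_j=\mathbb E\,\zeta^{O_j-O_0}$, one of its eigenvalues is $\nu/20$, where

$$\nu=\Big(\sum_{j\ge0}(\gamma\lambda)^jc_j\Big)(1-\gamma c_1).$$

As the switching probability tends to zero, $c_j\to(\zeta^j+\zeta^{-4j})/2$. For $\gamma=0.995$ and $\lambda=0.95$ this gives

$$\nu\approx(0.799+1.186i)(0.373+0.319i)\approx-0.08+0.70i .$$

The real part is negative, so by Lemma 2 in the Appendix the table of values diverges when switches are rare enough. On the same data TD(λ) converges, and Proposition 2 applies to CET.

### Two states

Bootstrapping the trace is not sufficient without centring. Let two states alternate, with $x(1)=2$, $x(2)=1$, $\gamma=0.95$, $\lambda=1$ and $\eta=0$. Let $\psi$ be the indicator of state 2, and let $B\ge2$. The mean update is stable when

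$$\bar A=\tfrac12\big[y(1)(2-\gamma)+y(2)(1-2\gamma)\big]>0 .$$

If we regress on $y_{t-1}$ without centring, the traces converge to $y=(2,\,2.9)$, and $\bar A=-0.255$. With centring they converge to $y=(2,\,1.9975)$, and $\bar A\approx0.151$. This example adapts Yu's counterexample for state-dependent λ, reported by Ghiassian, Rafiee, and Sutton (2017).

## Discussion and extensions

### Predecessor features

Suppose $x=\Lambda\psi$ for a fixed matrix $\Lambda$. Substituting $\Theta'=(\Lambda+\gamma\lambda\Theta)/(1-\gamma^2\lambda)$ turns (3) into the bootstrapped variant of van Hasselt et al., apart from scale, initialisation and clipping. The case $\eta=0$ was studied further by Bailey and Mattar (2022). Proposition 2 thus supplies a guarantee for that variant, and a reason to prefer it to regression on the instantaneous trace. The Atari agent of van Hasselt et al. bootstraps its traces, so Proposition 1 does not apply to it.

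### Relation to emphatic weightings

A state-dependent λ can be stabilised by reweighting the states (Sutton, Mahmood, and White 2016; Anand and Precup 2021). On-policy, Chelu et al. (2022) use the weight $1-\gamma\lambda(s)$. Centring is related to this idea. A regression transmits only the part of the trace that it can represent, and so acts like a λ that varies over directions in function space. We cannot reweight these directions state by state. Subtracting $\gamma x_t$ from the target makes the regression carry out the reweighting.

### Batch learning and replay

Mou, Pananjady, and Wainwright (2020) show that, when the state space is large relative to the sample, no method that sees independent transitions can improve the order of the factor $1/(1-\gamma^2)$. In this sense the worst case of (6) is unavoidable. With replay, our constants depend on the problem only through $\gamma$, $\sigma$ and the assumed bounds, and not on the number of states or the mixing time.

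### Limitations

The results concern on-policy prediction, and we have run no experiments. Proposition 1 leaves out the boundary case of equality. Proposition 2 preserves the worst-case factor of TD, but does not assert an improvement on every problem. Proposition 3 assumes accurate features, and does not show that training a network finds them. We have not optimised the rate $T^{-1/3}$.

## Conclusion

Learning the eligibility trace can destroy the stability of on-policy TD, and for linear ET(λ, η) we have found the boundary at which this becomes possible. Bootstrapping and centring the target remove the risk for linear values, whatever the trace features are. The accuracy of the learned trace then controls how far the guarantee improves on that of TD, down to the best error that the value features allow.

## References

Anand, N.; and Precup, D. 2021. Preferential temporal difference learning. *ICML*.

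Bailey, D.; and Mattar, M. 2022. Predecessor features. arXiv:2206.00303.

Benveniste, A.; Métivier, M.; and Priouret, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer.

Chelu, V.; Borsa, D.; Precup, D.; and van Hasselt, H. 2022. Selective credit assignment. arXiv:2202.09699.

Ghiassian, S.; Rafiee, B.; and Sutton, R. S. 2017. A first empirical study of emphatic temporal difference learning. arXiv:1705.04185.

Hassibi, B.; Sayed, A. H.; and Kailath, T. 1996. H∞ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing* 44(2).

Jiang, R.; Zhang, S.; Chelu, V.; White, A.; and van Hasselt, H. 2021. Learning expected emphatic traces for deep RL. arXiv:2107.05405.

Mou, W.; Pananjady, A.; and Wainwright, M. J. 2020. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

Pitis, S. 2018. Source traces for temporal difference learning. *AAAI*.

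Sutton, R. S. 1988. Learning to predict by the methods of temporal differences. *Machine Learning* 3.

Sutton, R. S.; Mahmood, A. R.; and White, M. 2016. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17.

Tsitsiklis, J. N.; and Van Roy, B. 1997. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42(5).

van Hasselt, H.; Madjiheurem, S.; Hessel, M.; Silver, D.; Barreto, A.; and Borsa, D. 2021. Expected eligibility traces. *AAAI*. arXiv:2007.01839.

## Appendix

### Linear recursions

We use standard averaging and Poisson-equation techniques (cf. Benveniste, Métivier, and Priouret 1990). Say that a bounded sequence $A_t$ *averages to* $\bar A$ if, for every $\ell>0$,

$$\sup\Big\{\Big\|\sum_{t=m}^{n-1}\alpha_t(A_t-\bar A)\Big\| \ :\ \sum_{t=m}^{n-1}\alpha_t\le\ell\Big\}\to0\quad\text{as }m\to\infty .$$

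**Lemma 2.** *Let $w_{t+1}=w_t+\alpha_t(r_t-A_tw_t)$, with step sizes as in Proposition 1, where $A_t$ and $r_t$ average to $\bar A$ and $\bar r$.*

*(i) If all eigenvalues of $\bar A$ have positive real part, then $w_t\to\bar A^{-1}\bar r$.*

*(ii) If some eigenvalue has negative real part and every $I-\alpha_tA_t$ is invertible, then $\|w_t\|\to\infty$ for almost every $w_0$.*

*Proof.* Divide time into blocks $[t_n,t_{n+1})$ whose total step size tends to $\ell$. Within block $n$, the size and total variation of $w_t$ are $O(1+\|w_{t_n}\|)$. By summation by parts and Gronwall's inequality, $w_t$ follows the flow $\dot w=\bar r-\bar Aw$ throughout the block, with error $o(1)(1+\|w_{t_n}\|)$. In particular, the linear part of the map $w_{t_n}\mapsto w_{t_{n+1}}$ tends to $e^{-\ell\bar A}$. Choosing $\ell$ with $\|e^{-\ell\bar A}\|<1/2$ proves (i).

For (ii), write $u=u_1+u_2$, where $u_1$ lies in the invariant subspace of the eigenvalues with negative real part and $u_2$ lies in the complementary one. For large $\ell$, the matrix $e^{-\ell\bar A}$ stretches every $u_1$ by at least some factor $q\ge4$, and every $u_2$ by at most $q/2$. The linear parts of all late blocks therefore preserve the cone $\|u_2\|\le\|u_1\|$, and at least double $\|u_1\|$ on it.

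The earlier maps are invertible, so some initial direction is stretched by at least a constant times $2^n$ at time $t_n$. On any line in this direction, the set of $w_0$ with $\|w_{t_n}\|\le n$ has length $O(n2^{-n})$. By Borel–Cantelli and Fubini, $\|w_{t_n}\|\to\infty$ for almost every $w_0$. Finally, $\|w_{t_{n+1}}\|=O(1+\|w_t\|)$ for each $t$ in block $n$, so $\|w_t\|\to\infty$. ∎

Let $\phi_t$ be a bounded function of a fixed number of consecutive transitions, with stationary mean $\bar\phi$. The Poisson equation writes $\phi_t-\bar\phi$ as a bounded martingale difference plus a bounded telescoping term. Hence $\sum_t\alpha_t(\phi_t-\bar\phi)$ converges almost surely, and $\phi_t$ averages to $\bar\phi$. Averaging is preserved under uniform limits and under adding a sequence that tends to zero. It therefore also holds for the geometrically weighted sums in (2).

### Proof of Proposition 1

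**The mean update.** Apply Lemma 2(i) to the rows of $\Theta_t$. This shows that $\Theta_t$ converges almost surely to the stationary least-squares solution $\Theta_\infty$. Put $a=\gamma\lambda\eta$. Then $y_t$ differs by a vanishing term from

$$\bar y_t=\sum_{j\ge0}a^j\big[(1-\eta)\Theta_\infty\psi_{t-j}+\eta x_{t-j}\big].$$

So Lemma 2 applies to $w_t$, with $\bar A=\mathbb E[\bar y_0(x_0-\gamma x_1)^\top]$ and $\bar r=\mathbb E[\bar y_0R_1]$ computed for the stationary chain.

Consider the real Hilbert space of square-integrable functions of the two-sided stationary chain. Let $U$ be the forward time shift, which is orthogonal. Let $\Pi$ be the orthogonal projection on the span of the components of $\psi(S_0)$. For $f=u^\top x(S_0)$ we have $\Pi f=f$ and $u^\top e_0=(I-\gamma\lambda U^*)^{-1}f$. Therefore

$$u^\top\bar y_0=(I-aU^*)^{-1}\,\Pi\,(I-aU^*)(I-\gamma\lambda U^*)^{-1}f .$$

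The operator $V=(U-aI)(I-aU)^{-1}$ is also orthogonal. Since $\gamma=(g+a)/(1+ag)$ and $\gamma\lambda=(b+a)/(1+ab)$,

$$
\begin{aligned}
I-gV&=(1+ag)(I-\gamma U)(I-aU)^{-1},\\
I-bV&=(1+ab)(I-\gamma\lambda U)(I-aU)^{-1}.
\end{aligned}
$$

Taking the inner product of $u^\top\bar y_0$ with $(I-\gamma U)f$ now gives

$$u^\top\bar Au=\frac{1+ab}{1+ag}\,Q(f),\qquad Q(f)=\big\langle f,\,(I-bV)^{-1}\Pi(I-gV)f\big\rangle. \tag{7}$$

Write $c_g=\sqrt{1-g^2}$ and $c_b=\sqrt{1-b^2}$. We have $\tan(\arcsin b)=b/c_b$ and $\tan(\frac12\arcsin g)=g/(1+c_g)$. The condition in (a) is therefore equivalent to

$$gb<c_b(1+c_g), \tag{8}$$

and the condition in (b) is the reverse strict inequality.

**Part (a).** Fix $f\ne0$ with $\Pi f=f$. Let $\varphi=(I-bV)^{-1}\Pi(I-gV)f$ and $\bar\varphi=\Pi\varphi$. Decompose $Vf=p+p'$ and $V\varphi=q+q'$, where $p,q$ lie in the range of $\Pi$ and $p',q'$ are orthogonal to it. The two components of the equation $\varphi-bV\varphi=f-gp$ are

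$$f-\bar\varphi=gp-bq,\qquad \varphi-\bar\varphi=bq' .$$

Since $V$ preserves inner products,

$$\|f\|^2=\|p\|^2+\|p'\|^2,\qquad \|\bar\varphi\|^2=\|q\|^2+c_b^2\|q'\|^2, \tag{9}$$

$$Q=\langle f,\bar\varphi\rangle=\langle f,\varphi\rangle=\langle p,q\rangle+\langle p',q'\rangle . \tag{10}$$

Expanding $\|f-\bar\varphi\|^2=\|gp-bq\|^2$ with (9) gives

$$2Q=c_g^2\|p\|^2+c_b^2\|q\|^2+2gb\langle p,q\rangle+\|p'\|^2+c_b^2\|q'\|^2 . \tag{11}$$

By (8) there is a $\tau\in[0,c_b)$ with $|gb-\tau|<c_bc_g$. Subtracting $2\tau$ times (10) from (11) yields

$$
\begin{aligned}
2(1-\tau)Q={}&\big[c_g^2\|p\|^2+c_b^2\|q\|^2+2(gb-\tau)\langle p,q\rangle\big]\\
&+\big[\|p'\|^2+c_b^2\|q'\|^2-2\tau\langle p',q'\rangle\big].
\end{aligned}
$$

Both brackets are positive definite forms and $(p,p')\ne0$, so $Q>0$. Thus $\bar A$ is positive definite, and Lemma 2(i) gives convergence.

If $\psi=x$, then $\bar A$ and $\bar r$ are those of TD(λη), multiplied on the left by $(1-\eta)\Theta_\infty+\eta I$. This matrix is invertible because $\bar A$ is, so the fixed points agree.

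**Part (b).** We reverse the calculation in $\mathbb R^3$. Let $\Pi$ project on a plane, let $\mathbf e$ be a unit vector in the plane, and let $\mathbf e'$ be a unit normal. Here $b>0$, so $c_b<1$. Set

$$m^2=\frac{c_g(1+c_bc_g-gb)}{1-c_b},\qquad
p=\mathbf e,\quad q=-\frac{c_g}{c_b}\mathbf e,\quad p'=m\mathbf e',\quad q'=\frac m{c_b}\mathbf e' .$$

This choice of $m>0$ makes the right-hand sides of (10) and (11) give the same value,

$$Q=\frac{m^2-c_g}{c_b}=\frac{c_g\big(c_b(1+c_g)-gb\big)}{c_b(1-c_b)}<0 .$$

Since $|Q|<c_g/c_b=\|p\|\|q\|$, the plane contains vectors $f,\bar\varphi$ with the norms (9) and with inner product $Q$. By (11), $\|f-\bar\varphi\|=\|gp-bq\|$. After rotating the pair within the plane, we may assume that $f-\bar\varphi=gp-bq$.

Put $\varphi=\bar\varphi+bq'$. By (9) and (10), the pairs $(f,\varphi)$ and $(p+p',\,q+q')$ have the same Gram matrix. Some rotation $V$ of $\mathbb R^3$ therefore maps the first pair to the second. It satisfies $(I-bV)\varphi=f-gp=\Pi(I-gV)f$, so $Q(f)=Q<0$.

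The matrix $U=(V+aI)(I+aV)^{-1}$ is also a rotation. By continuity we may change its angle to $\theta=2\pi j/n$, with $n$ an odd prime and $0<j<n$, while keeping $Q(f)<0$. On the cycle $s\mapsto s+1$ modulo $n$, the functions $1$, $\sqrt2\cos\theta s$ and $\sqrt2\sin\theta s$ are orthonormal, and the time shift acts on their span as a rotation by $\theta$. We may thus identify $\mathbb R^3$ with this span in such a way that $U$ is the shift.

Let $f^\perp$ be a unit vector in the plane that is orthogonal to $f$, and take $x=\psi=(f,\ \omega f^\perp)$ with $\omega>0$. By (7), the trace of $\bar A$ is a positive multiple of $Q(f)+\omega^2Q(f^\perp)$. This is negative for small $\omega$, so $\bar A$ has an eigenvalue with negative real part.

Given the initial state, the matrices $A_t=y_t(x_t-\gamma x_{t+1})^\top$ form a deterministic bounded sequence that does not depend on $\alpha_t$. All $I-\alpha_tA_t$ are thus invertible when $\alpha_0$ is small, and Lemma 2(ii) completes the proof. ∎

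### Properties of time averages

We treat the online and replay versions of CET together. Let $\mathcal F_t$ be the information at the start of step $t$.

- Online, $\mathcal F_t$ includes $S_t$, $w_t$ and $\psi_t$. We write $S_t^-=S_{t-1}$, with $S_{-1}$ arbitrary, and $y_t^-=y_{t-1}$.
- With replay, $\mathcal F_t$ precedes the draw of the transition. We write $y_t=y_t(S_t)$ and $y_t^-=y_t(S_t^-)$.

In both cases $\xi_t=y_t^--\gamma x_t$, and the second and third lines of (3) hold. Define

$$\Delta_t=\frac{w_{t+1}-w_t}{\alpha},\qquad D_t=v_{w_t}-v,\qquad W_t=1+\mathcal E(w_t).$$

Throughout, $K$ is a constant that may change from line to line, and $\rho\le\rho_0\le1$, so $\alpha\le\beta\le\rho$. Because $\|h_t\|\le B$ and $\gamma<1$, the vectors $y_t$ and $\xi_t$ are bounded uniformly over all trace features. Hence $\|\Delta_t\|$ and $|D_t(s)|$ are at most $K\sqrt{W_t}$, and $W_{t+1}/W_t\in[\frac12,2]$ for small $\rho_0$. For linear values, $W_t$ is comparable to $1+\|w_t-w_*\|^2$.

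Write $[\![Z_t]\!]=\frac1T\sum_{t<T}\mathbb EZ_t$. We write $A\lesssim A'$ if

$$A\le A'+K\rho\Big(1+\bar{\mathcal E}_T+\frac{\mathbb E\,\mathcal E(w_T)}{\alpha T}\Big), \tag{12}$$

and $A\approx A'$ if this holds in both directions. Errors of size $K\rho W_t$ per step are negligible in this sense. So are boundary terms of size $K\,\mathbb E[W_0+W_T]/T$, and constants divided by $\alpha T$ or $\beta T$.

For a function of a pair of states, let $\langle Z\rangle=\sum_{s,s'}\mu(s)P(s,s')Z(s,s')$.

**Lemma 3.** *Let $Z_t(\cdot,\cdot)$ and $u_t$ be $\mathcal F_t$-measurable.*

*(i) If $|Z_t|\le KW_t$ and $|Z_{t+1}-Z_t|\le K\rho W_t$ pointwise, then*

$$[\![Z_t(S_t^-,S_t)]\!]\approx[\![\langle Z_t\rangle]\!].$$

*(ii) If $\|u_t\|\le K\sqrt{W_t}$ and $\|u_{t+1}-u_t\|\le K\alpha\sqrt{W_t}$, then*

$$[\![u_t^\top\Delta_t]\!]\approx-[\![u_t^\top(y_t-\gamma y_t^-)\,D_t(S_t)]\!].$$

*Proof.* (i) With replay the two sides are equal. Online, replace $Z_t$ by $Z_{t-1}$, shift the index and condition on $\mathcal F_t$. Up to negligible terms, the left side becomes $[\![\bar Z_t(S_t)]\!]$, where $\bar Z_t(s)=\sum_{s'}P(s,s')Z_t(s,s')$. By irreducibility, $\bar Z_t-\langle Z_t\rangle=(I-P)\hat Z_t$, where $\hat Z_t$ is a fixed linear function of $Z_t$. The remaining difference is

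$$[\![\hat Z_t(S_t)-\hat Z_t(S_{t+1})]\!]\approx[\![\hat Z_t(S_t)-\hat Z_{t+1}(S_{t+1})]\!]\approx0 .$$

(ii) The TD error of the true value function has conditional mean zero. Online, this gives

$$\mathbb E[u_t^\top\Delta_t]=\mathbb E\big[u_t^\top y_t\big(\gamma D_t(S_{t+1})-D_t(S_t)\big)\big].$$

In the term containing $S_{t+1}$, replace $u_t,D_t$ by $u_{t+1},D_{t+1}$ at a cost of $K\alpha W_t$, and shift the index. With replay we have instead

$$\mathbb E[u_t^\top\Delta_t]=\mathbb E\big[u_t^\top y_t^-\big(\gamma D_t(S_t)-D_t(S_t^-)\big)\big].$$

Given $\mathcal F_t$, both $S_t^-$ and $S_t$ have distribution $\mu$. We may therefore replace $y_t^-D_t(S_t^-)$ by $y_tD_t(S_t)$. ∎

### Proof of Proposition 2

Let $u_t=w_t-w_*$. Let $X_t,H_t,N_t,Y_t^-,Y_t$ be the inner products of $u_t$ with $x_t$, $h_t$, $\xi_t-h_t$, $y_t^-$ and $y_t$, and let $G_t=Y_t-\gamma Y_t^-$. By (3) these satisfy the relations in Lemma 1. We abbreviate $D_t(S_t)$ to $D_t$.

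**Step 1: the trace.** Online, $Y_t^-=Y_{t-1}+O(\alpha\sqrt{W_t})$. With replay, $Y_t^-$ and $Y_t$ have the same conditional distribution. In both cases $[\![Y_t^2-(Y_t^-)^2]\!]\approx0$.

Clipping multiplies $\Theta$ by a scalar in $(0,1]$, so

$$
\begin{aligned}
\|\Theta_{t+1}^\top u_{t+1}\|^2&\le\|\Theta_t^\top u_t+\beta N_t\psi_t\|^2+K\alpha W_t\\
&\le\|\Theta_t^\top u_t\|^2+2\beta H_tN_t+K(\beta^2+\alpha)W_t .
\end{aligned}
$$

Summing over $t$ and dividing by $2\beta T$ gives $0\lesssim[\![H_tN_t]\!]$. The only property of the features used here is $\|\psi_t\|\le1$. Averaging (4) now yields

$$[\![(G_t-cX_t)^2]\!]\lesssim c^2g^2[\![X_t^2]\!]. \tag{13}$$

**Step 2: the values.** Sum the identity $\|u_{t+1}\|^2=\|u_t\|^2+2\alpha u_t^\top\Delta_t+\alpha^2\|\Delta_t\|^2$ and apply Lemma 3(ii). This gives

$$\frac{\mathbb E\|u_T\|^2}{2\alpha T}+[\![G_tD_t]\!]\lesssim0 . \tag{14}$$

The residual $v_{w_*}-v$ is orthogonal to $x$ under $\mu$. By Lemma 3(i),

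$$[\![X_t^2]\!]\approx[\![X_tD_t]\!]\approx\bar{\mathcal E}_T-\mathcal E_*,\qquad [\![D_t^2]\!]\approx\bar{\mathcal E}_T . \tag{15}$$

**Step 3: combining the two.** If $g>0$, then

$$cX_tD_t\le G_tD_t+\frac{(G_t-cX_t)^2}{2cg^2}+\frac{cg^2}2D_t^2 .$$

Averaging this and inserting (13), (14) and (15) gives

$$\frac{\mathbb E\|u_T\|^2}{\alpha T}+c\big((1-g^2)\bar{\mathcal E}_T-\mathcal E_*\big)\lesssim0 . \tag{16}$$

If $g=0$, then $\lambda=\eta=1$ and $G_t=cX_t$, and (16) follows directly from (14), (15) and $\bar{\mathcal E}_T\ge\mathcal E_*$.

Finally, $\mathcal E(w_T)\le K(1+\|u_T\|^2)$. For small $\rho_0$, the first term of (16) therefore absorbs the terminal term in (12). What remains is $(1-g^2-K\rho)\bar{\mathcal E}_T\le\mathcal E_*+K\rho$, which proves the proposition. ∎

### Proof of Proposition 3

Let $\bar c=1-\gamma^2$ and

$$\Gamma_t=\tfrac12\nabla\mathcal E(w_t)=\sum_s\mu(s)x_{w_t}(s)D_t(s).$$

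Under either assumption on $v_w$, the Hessian of $\mathcal E$ is bounded and $\Gamma_t$ satisfies the conditions of Lemma 3(ii). Define

$$
\begin{aligned}
h_t^*(s)&=\big(\bar c\,z_{w_t}(s)-x_{w_t}(s)\big)/\gamma,\\
a_t(s)&=\Theta_t\psi_t(s)-h_t^*(s),\qquad a_t^*(s)=\Theta_t^*\psi_t(s)-h_t^*(s),\\
n_t(s,s')&=\bar c\,z_{w_t}(s)-\gamma x_{w_t}(s')-h_t^*(s'),\\
J_t(s,s')&=a_t(s')-\gamma a_t(s).
\end{aligned}
$$

These functions are $\mathcal F_t$-measurable and bounded, and they change by at most $K\beta$ per step. Inside $\langle\cdot\rangle$, functions of one state are evaluated at $s'$.

Condition (5) says that $\langle\|a_t^*\|^2\rangle\le\bar c^2\varepsilon^2/\gamma^2$. The expected trace satisfies

$$z_w(s')=x_w(s')+\gamma\,\mathbb E[z_w(S_{-1})\mid S_0=s'].$$

It follows that $n_t$ has conditional mean zero given $s'$ under the stationary law. Hence $\langle n_t\,\phi\rangle=0$ for every function $\phi$ of $s'$ alone.

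We have $x_{w_t}+\gamma\Theta_t\psi_t=\bar c\,z_{w_t}+\gamma a_t$ as functions of the state. For $t\ge1$ this gives

$$\xi_t-h_t=(n_t-J_t)(S_t^-,S_t)+O(\beta),\qquad y_t-\gamma y_t^-=\bar c\,x_t-\gamma(\xi_t-h_t). \tag{17}$$

The $O(\beta)$ term arises only online, where $y_t^-$ uses the parameters of the previous step.

**Step 1: the trace.** Let $\Phi_t=\|\Gamma_t\|^2\|\Theta_t-\Theta_t^*\|_F^2$. Clipping is the Euclidean projection on a ball that contains $\Theta_t^*$, so

$$\Phi_{t+1}\le\Phi_t+2\beta\|\Gamma_t\|^2\,(a_t-a_t^*)(S_t)^\top(\xi_t-h_t)+K(\beta^2+\alpha)W_t .$$

Sum over $t$, divide by $2\beta T$, and use (17) and Lemma 3(i). The term containing $n_t$ vanishes, which leaves

$$[\![\,\|\Gamma_t\|^2\langle(a_t-a_t^*)^\top J_t\rangle\,]\!]\lesssim0 .$$

By stationarity,

$$2\langle a_t^\top J_t\rangle=\langle\|J_t\|^2\rangle+(1-\gamma^2)\langle\|a_t\|^2\rangle\ge\langle\|J_t\|^2\rangle .$$

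Also $2\langle a_t^{*\top}J_t\rangle\le\frac12\langle\|J_t\|^2\rangle+2\langle\|a_t^*\|^2\rangle$. Together these give

$$\gamma^2[\![\,\|\Gamma_t\|^2\langle\|J_t\|^2\rangle\,]\!]\lesssim4\bar c^2\varepsilon^2[\![\,\|\Gamma_t\|^2\,]\!]. \tag{18}$$

**Step 2: the values.** The bounded Hessian implies

$$\mathcal E(w_{t+1})\le\mathcal E(w_t)+2\alpha\Gamma_t^\top\Delta_t+K\alpha^2W_t .$$

Sum over $t$, and apply Lemma 3(ii), then (17), then Lemma 3(i). The term containing $n_t$ vanishes again, and we obtain

$$\frac{\mathbb E\,\mathcal E(w_T)}{2\alpha T}+\bar c\,[\![\,\|\Gamma_t\|^2\,]\!]\lesssim-\gamma[\![\langle\Gamma_t^\top J_t\,D_t\rangle]\!].$$

By the Cauchy–Schwarz and Young inequalities,

$$\gamma\,|\langle\Gamma_t^\top J_tD_t\rangle|\le\frac{\gamma^2\|\Gamma_t\|^2\langle\|J_t\|^2\rangle}{8\bar c\,\varepsilon^2}+2\bar c\,\varepsilon^2\mathcal E(w_t).$$

Inserting (18) gives

$$\frac{\mathbb E\,\mathcal E(w_T)}{2\alpha T}+\frac{\bar c}2[\![\,\|\Gamma_t\|^2\,]\!]\lesssim2\bar c\,\varepsilon^2\bar{\mathcal E}_T .$$

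For small $\rho_0$, the first term absorbs the terminal term in (12). Moreover $\bar{\mathcal E}_T\le K$, by assumption for bounded values and by Proposition 2 for linear values. Hence

$$[\![\,\|\Gamma_t\|^2\,]\!]\le4\varepsilon^2\bar{\mathcal E}_T+K\rho,$$

which is the first claim.

For linear values, $\Gamma_t=C(w_t-w_*)$, so $\|\Gamma_t\|^2\ge\sigma(\mathcal E(w_t)-\mathcal E_*)$. Therefore $(1-4\varepsilon^2/\sigma)\bar{\mathcal E}_T\le\mathcal E_*+K\rho$. This proves (6) when $4\varepsilon^2/\sigma\le\gamma^2$. Otherwise (6) is Proposition 2 with $g=\gamma$. ∎
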